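# Fairness Along AI Supply Chains: The Worst-Case Cost of Upstream Parity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model passes through several organizations, each may impose a fairness constraint of its own. Hopkins et al. (2025) argued that such upstream constraints restrict downstream developers, but their theorem does not measure the loss in accuracy. We bound this loss from both sides in the following model. A binary decision passes through $d$ actors. Each sees only its predecessor's release and one sensitive attribute, and must release something exactly independent of that attribute.

Suppose one in-house developer could make the decision independent of all $d$ attributes by changing it with probability at most $\varepsilon$. For fixed $d$ and $\varepsilon\to0$, the worst-case error of the best chain is asymptotic to $(2^d-1)\varepsilon$, even with three-valued attributes. With binary attributes the factor is $\Theta(\varphi^d)$, where $\varphi$ is the golden ratio. In long chains the growth slows and then stops. The worst-case error is $\varepsilon^{2/3+o(1)}$ for $3\log_2^2(1/\varepsilon)\le d\le\varepsilon^{-o(1)}$, and $\Theta(\sqrt\varepsilon)$ for $d\ge\varepsilon^{-1/2}$. The lower bounds hold for cooperating actors who know the distribution and may release arbitrary representations.

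## 1 Introduction

An AI product is often the work of several organizations, and each answers to its own rules. A constraint that one of them adopts changes the input on which all later ones depend.

Consider a hiring tool. A screening vendor must release scores that are independent of disability status. A platform that buys these scores must make recommendations that are independent of sex. Neither holds the other's sensitive data. A single developer with both attributes might meet both requirements by changing very few decisions. How many must the two organizations change?

Hopkins et al. [1] raised the issue in their second case study. Their Theorem 2 considers an upstream independence constraint followed by a different downstream one. Their experiments show that the downstream accuracy–fairness frontier worsens as the upstream constraint tightens. They do not determine how large this "footprint" can be, whether a better representation removes it, or how it grows with depth.

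**Our contributions.** We address these questions for demographic parity, imposed on everything an actor releases. Section 2 reviews earlier work and Section 3 gives the model.

Sections 4 and 5 present two case studies. The first fixes the depth and lets the in-house cost $\varepsilon$ tend to zero. The worst-case price of the chain is then exactly $2^d-1$, and it has the order of the Fibonacci numbers for binary attributes. For two actors, as in [1], it is exactly 3. The second treats long chains, where the worst-case error has exponent $2/3$ in $\varepsilon$ and eventually exponent $1/2$. Our main tool is an inequality that constrains every accurate chain, whatever representations it uses. All results are theoretical.

## 2 Background and Related Work

We first describe the result that we sharpen, and then turn to related work.

### 2.1 The Upstream Footprint

In [1], the upstream predictor is a linear function of an embedding, and the downstream actor refits the weights. Theorem 2 there bounds the norm of the new weights, with constants that depend on the weights and the embedding. It contains no term for accuracy. Example 1 below shows that a constraint on the upstream prediction alone cannot force any loss of accuracy. We therefore constrain the whole release, as happens when a vendor supplies only predictions or supplies a fair representation [2].

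### 2.2 Related Work

The accuracy cost of a single parity constraint is well understood [3, 4]. Lechner et al. [5] show that a fair representation need not remain fair when the task or distribution changes. Bower et al. [6] and Dwork and Ilvento [7] ask whether fairness survives composition.

Three works are closer to ours. Emelianov et al. [8] define the price of requiring fairness at every stage of a selection process. They have one attribute throughout, and they bound the price in terms of the final selection rate. Hu et al. [9] compose quantile repairs for different attributes. Such a composition is one protocol in our sense, so our lower bounds apply to it. Asif and Mohammadi Amiri [10] bound the leakage accumulated by a sequence of agents with local privacy constraints, using a data-processing step like our Lemma 1. We know of no earlier bounds on the accuracy of the best chain relative to joint repair.

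Our upper bounds use randomized relabeling [11], quantile repair [12], and an $L^1+L^2$ splitting in the style of Calderón and Zygmund. Fibonacci growth is familiar from inverses of triangular 0/1 matrices [13]. One construction borrows the idea, known from the quantum Zeno effect, that many projections can rotate a vector while barely shortening it.

## 3 Fair Supply Chains As Sequences of Channels

### 3.1 Model

An *instance* is a joint law of a decision $Y\in\{\pm1\}$ and finite-valued attributes $S=(S_1,\dots,S_d)$. One may read $Y$ as the decision of an unconstrained base model. The *groups* of actor $j$ are the level sets of $S_j$.

A *protocol* starts from $Z_0=Y$. Using fresh randomness, actor $j$ releases
$$Z_j\sim K_j(\cdot\mid Z_{j-1},S_j),\qquad\text{subject to } Z_j\perp S_j .$$
Intermediate releases take values in arbitrary standard Borel spaces. The last release is a decision $\hat Y=Z_d\in\{\pm1\}$, and the *error* is $\mathbb P(\hat Y\ne Y)$. The kernels may be designed together, with full knowledge of the instance. There are no side channels or shared secret keys. As in [1], a later actor is free to undo an earlier actor's fairness.

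The *in-house cost* is the least error of a randomized decision that is computed from $(Y,S)$ and is independent of the whole vector $S$. With $h_0=\mathbb E[Y\mid S]$, it equals
$$\tfrac12\min_{t\in[-1,1]}\|h_0-t\|_1. \tag{1}$$
Indeed, moving a conditional mean from $h_0$ to $t$ requires changing a fraction $|h_0-t|/2$ of the decisions, and that fraction suffices. We write $t_0$ for a minimizer. All norms are taken under the population law.

**Definition 1.** $W(d,\varepsilon)$ is the supremum, over instances with in-house cost at most $\varepsilon$, of the infimum error of a protocol. $W_k(d,\varepsilon)$ is the same quantity for attributes with at most $k$ values.

Both are nondecreasing in $d$. To see this, append constant attributes and note that the extra kernels can be merged into $K_d$.

### 3.2 Examples

#### 3.2.1 A constraint on the prediction alone forces no footprint

**Example 1.** Take any embedding and any predictor $f_p$ that meets the upstream constraint. Append $f_p$ to the embedding, and let the upstream head read that coordinate. The constraint holds, and the downstream actor retains every head it had before.

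#### 3.2.2 One repair can enlarge the next

**Example 2.** A tiny set $A$ has a surplus $\varepsilon$ of positive decisions, which an in-house developer simply removes. Actor 1 sees only the group $A\cup B$, where $B$ is small but much larger than $A$. Its repair falls almost entirely on $B$ and creates a deficit $\varepsilon$ there.

Actor 2 has two equal groups, one containing $A$ and the other $B$. It faces both the surplus and the deficit, and changes a further mass $2\varepsilon$. The total is about $3\varepsilon$.

## 4 Case Study 1: Constraints Compound in Short Chains

Example 2 analyzes only one protocol. An upstream actor might instead release hints that help later actors reverse its changes. We show that **in the worst case, at fixed depth and as $\varepsilon\to0$, no representation improves on the simplest repair**.

### 4.1 Problem Setup

Suppose that the releases are decisions. Write $h_j=\mathbb E[Z_j\mid S]$ and $\Pi_j=\mathbb E[\,\cdot\mid S_j]$.

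To *repair to a target* $t\in[-1,1]$, actor $j$ keeps its input with probability $\theta_j(S_j)$ and otherwise outputs $\operatorname{sign}(t-\Pi_jh_{j-1})$. It chooses $\theta_j$ so that each group has mean $t$, with $\theta_j=1$ on groups that already do. Then
$$h_j=t+\theta_j\,(h_{j-1}-\Pi_jh_{j-1}),\qquad \mathbb P(Z_j\ne Z_{j-1})=\tfrac12\|\Pi_jh_{j-1}-t\|_1. \tag{2}$$
In the *myopic protocol*, each actor takes $t$ to be a median of $\Pi_jh_{j-1}$. This requires no coordination.

### 4.2 The Price of a Chain Is Exponential

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $d\ge1$:*

*(i) $W(d,\varepsilon)\le(2^d-1)\varepsilon$ for all $\varepsilon>0$, and*
$$\lim_{\varepsilon\to0}W_3(d,\varepsilon)/\varepsilon=2^d-1 .$$

*(ii) $W_2(d,\varepsilon)\le C\varphi^d\varepsilon$ for all $\varepsilon>0$, and*
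$$\liminf_{\varepsilon\to0}W_2(d,\varepsilon)/\varepsilon\ge 2F_{d+1}-1 .$$

*The myopic protocol achieves both upper bounds.*

Appendix B contains the proof. Without the upstream constraints, the last actor would pay at most $\varepsilon$, so everything beyond that is their footprint. For $d=2$, the theorem says that **one upstream parity constraint can raise the error to asymptotically three times the cost of meeting both constraints in-house, and never further**. This holds even with binary attributes.

## 5 Case Study 2: The Damage Saturates in Long Chains

We now let the depth grow as $\varepsilon$ shrinks. Extrapolating Theorem 1 would suggest that about $\log_2(1/\varepsilon)$ actors can destroy the decision entirely. We show that **well-designed chains avoid this at every depth, although in the worst case they lose a power of $\varepsilon$**.

### 5.1 Problem Setup

We use two further protocols. In the *reset protocol*, an actor discards its input on any group where the original disparity is concentrated, and repairs the other groups. In the *rank protocol*, actors pass a real-valued score, and each replaces the score by its within-group quantile. Only the last actor thresholds it.

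### 5.2 The Exponents Are Two Thirds and One Half

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$:*

*(i) $W(d,\varepsilon)\le4(d\varepsilon)^{2/3}$ for all $d$, and $W_3(d,\varepsilon)\ge c\,\varepsilon^{2/3}$ for $d\ge3\log_2^2(1/\varepsilon)$.*

*(ii) $W(d,\varepsilon)\le3\sqrt\varepsilon$ for all $d$, and $W_2(d,\varepsilon)\ge c\sqrt\varepsilon$ for $d\ge\varepsilon^{-1/2}$.*

*(iii) If the in-house cost is at most $\varepsilon$ and every group of every actor has probability at least $p$, then some protocol has error at most $2d\varepsilon/\sqrt p$.*

Appendix C contains the proof. By (i), **polylogarithmically many actors can force a polynomial loss**. By (ii), one real number per individual is enough to guarantee error $3\sqrt\varepsilon$ at any depth. Part (iii) shows that exponential growth requires exponentially small groups, which the examples behind Theorem 1 do use. For a regulator, the size of the smallest protected group therefore matters alongside the length of the chain.

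## 6 Conclusion

For binary decisions and exact parity of every release, we have found the worst-case upstream footprint at fixed depth as $\varepsilon\to0$, and its exponent in two ranges of long chains. Our bounds do not match at the depths between these ranges. They also do not cover label-conditional criteria such as equalized odds, or actors who share their sensitive data.

# Appendix

## A. An Inequality for All Protocols

For intuition, note that small disparities make $\theta_j$ close to 1 in (2) when decisions are roughly balanced. Up to additive constants, a repair then acts as $1-\Pi_j$. We show that every accurate protocol has approximately this effect, provided part of the population has independent attributes.

Throughout, $T$ is a finite-valued *type* that determines $S$, and $h=\mathbb E[Y\mid T]$. By (1) and Jensen's inequality, the in-house cost is at most $\|h\|_1/2$.

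**Lemma 1.** *In every protocol, $I(Z_j;T)\le I(Y;T)\le\|h\|_2^2$.*

*Proof.* Since $S_j$ is a function of $T$ and $Z_j\perp S_j$,
$$I(Z_j;T)=I(Z_j;T\mid S_j)\le I(Z_{j-1};T\mid S_j)\le I(Z_{j-1};T).$$
Also, $I(Y;T)$ is at most the average $\chi^2$-divergence of the law of $Y$ given $T$ from a fair coin. That average is $\|h\|_2^2$. ∎

Call an event $\mathcal E\in\sigma(T)$ *neutral* if $h=0$ on $\mathcal E$ and, given $\mathcal E$, the $S_j$ are independent and have their unconditional marginals.

**Lemma 2.** *Suppose there is a neutral event of probability $\eta>0$. Let $\psi_d$ be a mean-zero function of $T$, and put $\psi_{j-1}=(1-\Pi_j)\psi_j$. Every protocol with error $\delta$ satisfies*
$$\big|\mathbb E[(\psi_0-\psi_d)h]\big|\le2\delta\|\psi_d\|_\infty+\frac{16}{\eta}\|h\|_2\big(\sqrt\delta+\|h\|_2\big)\sum_{j=0}^{d-1}\|\psi_j\|_\infty .$$

*Proof.* **Decoding the releases.** Let $\mathbb P^*=\mathbb P(\cdot\mid\mathcal E)$. Starting from $u_d(z)=z$, define
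$$v_j(z,s)=\int u_j\,dK_j(\cdot\mid z,s),\qquad u_{j-1}(z)=\sum_s\mathbb P(S_j=s)\,v_j(z,s),$$
and put $\Delta_j(z,s)=v_j(z,s)-u_{j-1}(z)$.

Under $\mathbb P^*$, the sequence $u_j(Z_j)$ is a martingale ending at $\hat Y$. Its increments and $u_0(Y)-Y$ are mutually orthogonal, and they sum to $\hat Y-Y$. Moreover, $\Delta_j(Z_{j-1},S_j)$ is a conditional expectation of the $j$th increment. Since $\mathbb E^*(\hat Y-Y)^2\le4\delta/\eta$,
$$\mathbb E^*\Delta_j(Z_{j-1},S_j)^2\le4\delta/\eta,\qquad \mathbb E^*(u_0(Y)-Y)^2\le4\delta/\eta. \tag{3}$$

**Using parity.** The difference $\psi_j-\psi_{j-1}$ is a mean-zero function of $S_j$, so it is uncorrelated with $u_j(Z_j)$. Hence
$$\mathbb E[\psi_ju_j(Z_j)]-\mathbb E[\psi_{j-1}u_{j-1}(Z_{j-1})]=\mathbb EX_j,\qquad X_j=\psi_{j-1}\Delta_j(Z_{j-1},S_j).$$
With $X_0=\psi_0\,(u_0(Y)-Y)$, summing gives
$$\mathbb E[\psi_d\hat Y]-\mathbb E[\psi_0Y]=\sum_{j=0}^d\mathbb EX_j. \tag{4}$$

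**Bounding each term.** Let $H^2(P,R)=\int(\sqrt{dP}-\sqrt{dR})^2$, which is at most $\mathrm{KL}(P\|R)$. The identity $p-r=2\sqrt r(\sqrt p-\sqrt r)+(\sqrt p-\sqrt r)^2$ and Cauchy–Schwarz give
$$|\mathbb E_PX-\mathbb E_RX|\le2H\sqrt{\mathbb E_RX^2}+H^2\|X\|_\infty. \tag{5}$$

Fix $j\ge1$ and write $Z=Z_{j-1}$. Let $P$ be the law of $(T,Z)$, and let $R=\mathbb P_T\otimes\mathbb P^*_Z$. We have $H^2(P,\mathbb P_T\otimes\mathbb P_Z)\le I(Z;T)$ and $H^2(\mathbb P^*_Z,\mathbb P_Z)\le I(Z;T)/\eta$. Lemma 1 and the triangle inequality give $H(P,R)\le2\|h\|_2/\sqrt\eta$.

Since $\Pi_j\psi_{j-1}=0$, we have $\mathbb E_RX_j=0$. The pair $(Z,S_j)$ has the same law under $R$ as under $\mathbb P^*$, and $|\Delta_j|\le2$. Thus (3) and (5) yield
$$|\mathbb EX_j|\le\frac8\eta\|\psi_{j-1}\|_\infty\|h\|_2\big(\sqrt\delta+\|h\|_2\big).$$
The same argument bounds $|\mathbb EX_0|$, with $Z=Y$ and $\psi_0$ in place of $\psi_{j-1}$, because $\mathbb E\psi_0=0$. Insert these bounds in (4) and use $|\mathbb E[\psi_d(\hat Y-Y)]|\le2\delta\|\psi_d\|_\infty$. ∎

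**Corollary 3.** *Fix any law of $T$ whose attributes have at most $k$ values. Let $g$ be a nonzero function of $T$, and let $L=(1-\Pi_d)\cdots(1-\Pi_1)$. Then*
$$\liminf_{\varepsilon\to0}\frac{W_k(d,\varepsilon)}{\varepsilon}\ge\frac{\min_{t\in\mathbb R}\|Lg-g-t\|_1}{\|g\|_1}.$$

*Proof.* Mix in, with weight $\eta$, new types whose attributes are independent with the same marginals. Extend $g$ by zero. In this enlarged population, set $h=2\varepsilon g/\|g\|_1$. For small $\varepsilon$ this defines an instance with in-house cost at most $\varepsilon$, and the new types form a neutral event.

By duality, some mean-zero $\psi_d$ with $\|\psi_d\|_\infty\le1$ satisfies $\mathbb E[\psi_d(Lg-g)]=\min_t\|Lg-g-t\|_1$. Each $\Pi_j$ is self-adjoint, so $\mathbb E[\psi_0g]=\mathbb E[\psi_dLg]$. When $\delta=O(\varepsilon)$, the last term in Lemma 2 is $O(\varepsilon^{3/2})$. This proves the bound for the enlarged population.

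Now let $\eta\to0$. The group probabilities do not depend on $\eta$, so the ratio converges to its value in the original population. ∎

## B. Proof of Theorem 1

**Upper bound in (i).** Let $r_j=\mathbb P(Z_j\ne Z_{j-1})$ under the myopic protocol. By (2), the choice of a median, and $\|h_i-h_{i-1}\|_1\le2r_i$,
$$r_j\le\tfrac12\min_t\|h_{j-1}-t\|_1\le\varepsilon+\sum_{i<j}r_i. \tag{6}$$
So $r_j\le2^{j-1}\varepsilon$, and the error is at most $\sum_jr_j\le(2^d-1)\varepsilon$.

**Lower bound in (i).** Let $\gamma$ be small. Implicit constants in this paragraph and the next construction may depend on $d$. For $0\le i\le d$ and $\xi=\pm1$, take a type $(i,\xi)$ of probability $\gamma^{d+1-i}/2$, with
$$S_j=\xi\ \text{ if } i<j,\qquad S_j=-\xi\ \text{ if } i=j,\qquad S_j=0\ \text{ if } i>j.$$
The remaining probability goes to a bulk type whose attributes are all 0. Let $g=\xi\gamma^{-d-1}$ on level $i=0$ and $g=0$ elsewhere, so $\|g\|_1=1$.

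Put $g_0=g$ and $g_j=(1-\Pi_j)g_{j-1}$. By induction, $g_j$ is odd in $\xi$ and vanishes on the bulk and on levels above $j$. Let $x_i$ be the integral over level $i$ of $\xi$ times the current function. Step $j$ subtracts
$$\Pi_jg_{j-1}=\frac{\sum_{i<j}x_i}{\mathbb ES_j^2}\,S_j .$$
Level $j$ carries a fraction $1-O(\gamma)$ of $\mathbb ES_j^2$. The step therefore sets $x_j=\sum_{i<j}x_i+O(\gamma)$ and changes each earlier $x_i$ by $O(\gamma)$.

As $\gamma\to0$ we get $x_0\to1$ and $x_j\to2^{j-1}$. The function $Lg-g$ vanishes on the bulk, so its median is 0. Its norm tends to $2^d-1$, and Corollary 3 applies.

**Lower bound in (ii).** Take types $i=0,\dots,d-1$ of probability $\gamma^{d-i}$, and two bulk types that share the rest equally. For $j<d$, let $S_j=1$ on type $j$ and on the types $i<j$ with $j-i$ odd. Let $S_d=1$ on the even types and on one bulk type. All other attribute values are 0. Let $g=\gamma^{-d}$ on type 0 and $g=0$ elsewhere.

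Additive constants do not affect the numerator in Corollary 3, and $1-\Pi_j$ annihilates them. So we may write step $j$ as
$$g_j=g_{j-1}-D_jS_j,\qquad D_j=\mathbb E[g_{j-1}\mid S_j=1]-\mathbb E[g_{j-1}\mid S_j=0].$$
Let $x_i$ be the integral of the current function over type $i$. For $j<d$, the second conditional mean is $O(1)$, and type $j$ makes up a fraction $1-O(\gamma)$ of $\{S_j=1\}$. The step therefore sets
$$x_j=-\sum_{i<j,\ j-i\text{ odd}}x_i+O(\gamma)$$
and changes each earlier $x_i$ by $O(\gamma)$. Hence $x_0\to1$ and $x_j\to(-1)^jF_j$ for $1\le j<d$. In particular, $\sum_{i<d}|x_i|\to F_{d+1}$.

The last attribute separates the positive $x_i$ from the negative ones, so $D_d\to2F_{d+1}$. A median of $g_d-g$ lies between its two bulk values, which differ by $D_d$. In the limit, the bulk contributes $F_{d+1}$ to $\min_t\|g_d-g-t\|_1$ and the other types contribute $F_{d+1}-1$. Corollary 3 again applies.

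**Upper bound in (ii).** We may omit actors with constant attributes. Let $B_j$ be the smaller group of actor $j$, with probability $p_j\le\frac12$. The myopic target may be taken to be the mean on $B_j^c$. Fix the resulting functions $\theta_j$, and define the linear maps
$$R_jf=\mathbb E[f\mid B_j^c]+\theta_j(f-\Pi_jf)=\theta_jf+w_j(f)\mathbf 1_{B_j},$$
where $w_j(f)=\mathbb E[f\mid B_j^c]-\theta_j|_{B_j}\,\mathbb E[f\mid B_j]$. Then $h_j=R_jh_{j-1}$. The first expression shows that $R_j$ does not increase standard deviation.

We maintain a splitting $h_j=a_j+b_j$, starting from $a_0=h_0-t_0$ and $b_0=t_0$. Measure $a_j$ by the norm
$$N(f)=\max\big\{\varphi\|f^+\|_1+\|f^-\|_1,\ \|f^+\|_1+\varphi\|f^-\|_1\big\},$$
which lies between $\|f\|_1$ and $\varphi\|f\|_1$. Put $\ell_j=d-j+2$.

*Case $p_j>\ell_j^{-2}$.* Set $a_j=\theta_ja_{j-1}$ and $b_j=R_jb_{j-1}+w_j(a_{j-1})\mathbf 1_{B_j}$. Since $|w_j(f)|\le\|f\|_1/p_j$,
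$$N(a_j)\le N(a_{j-1}),\qquad \operatorname{sd}(b_j)\le\operatorname{sd}(b_{j-1})+\ell_j\|a_{j-1}\|_1 .$$

*Case $p_j\le\ell_j^{-2}$.* Set $a_j=R_ja_{j-1}$ and $b_j=R_jb_{j-1}$. Write $a=a_{j-1}$, $x=\|a^+\|_1$ and $y=\|a^-\|_1$. By symmetry assume $\mathbb E[a\mid B_j]\ge0$.

The function $\theta_j(a-\mathbb E[a\mid B_j]\mathbf 1_{B_j})$ has positive mass at most $x$ and negative mass at most $x+y$. Because $1+\varphi=\varphi^2$, its $N$-norm is at most $\varphi(\varphi x+y)\le\varphi N(a)$. The remaining term $\mathbb E[a\mid B_j^c]\mathbf 1_{B_j}$ has $L^1$ norm at most $2p_j\|a\|_1$. Hence
$$N(a_j)\le\varphi(1+2\ell_j^{-2})N(a_{j-1}).$$

The product $\prod_j(1+2\ell_j^{-2})$ is bounded by an absolute constant, so $\|a_j\|_1=O(\varphi^j\varepsilon)$. By (6), $r_j\le\frac12(\|a_{j-1}\|_1+\operatorname{sd}(b_{j-1}))$. Therefore
$$\sum_jr_j\le\sum_j\ell_j^2\|a_{j-1}\|_1=O\Big(\varphi^d\varepsilon\sum_{\ell\ge2}\ell^2\varphi^{-\ell}\Big)=O(\varphi^d\varepsilon),$$
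with absolute constants. ∎

## C. Proof of Theorem 2

### C.1 The upper bounds in (i) and (iii)

Fix $\tau>0$, and let $a_0=h_0-t_0$ and $b_0=0$. Actor $j$ resets each group on which $|\Pi_ja_{j-1}|>\tau$. There it outputs an independent decision with mean $t_0$, and we set $\theta_j=0$. It repairs the other groups to the target $t_0$. The formula for $h_j$ in (2) still holds, so $h_j-t_0=a_j+b_j$ with
$$a_j=\theta_ja_{j-1},\qquad b_j=\theta_j(b_{j-1}-\Pi_jb_{j-1})-\theta_j\Pi_ja_{j-1}.$$

Resetting a group $G$ removes at least $\tau\mathbb P(G)$ from $\|a\|_1$, which never increases and starts at no more than $2\varepsilon$. So resets affect total probability at most $2\varepsilon/\tau$.

The two terms of $b_j$ are orthogonal, and $\|\theta_j\Pi_ja_{j-1}\|_2^2\le2\tau\varepsilon$. Thus
$$\|b_j\|_2^2\le\|b_{j-1}\|_2^2-\|\Pi_jb_{j-1}\|_2^2+2\tau\varepsilon ,$$
which gives $\sum_j\|\Pi_jb_{j-1}\|_2^2\le2d\tau\varepsilon$. By (2) and Cauchy–Schwarz, the error is at most
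$$\frac{2\varepsilon}\tau+d\varepsilon+d\sqrt{\tau\varepsilon/2}.$$
For (i), we may assume $d\varepsilon\le1$ and take $\tau=\varepsilon(d\varepsilon)^{-2/3}$. For (iii), take $\tau=2\varepsilon/p$. Then no group is reset, so the first term is absent. ∎

### C.2 The lower bound in (i)

We place a weak disparity on a small set. The attributes then spread it over half the population while preserving a constant fraction of its $L^2$ norm.

**The population.** Choose $n$ so that $m=2^{-n-1}\in(\varepsilon^{2/3}/2,\varepsilon^{2/3}]$. Take nested events $A_0\subset\dots\subset A_n$ with probabilities $m_k=2^km$, and let $\mathcal E=A_n^c$, which has probability $\frac12$. Let $\xi$ be an independent uniform sign. Let $\Lambda$ record $\xi$ and which of the events occur.

The functions $f_k=\xi\mathbf 1_{A_k}/\sqrt{m_k}$ are unit vectors in $L^2$, and consecutive ones meet at angle $\pi/4$. Set $h=mf_0$. Then $\|h\|_\infty\le1$, $\|h\|_2=m$ and $\|h\|_1=m^{3/2}\le\varepsilon$.

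**The attributes.** The actors form blocks $k=1,\dots,n$, in that order. Block $k$ has $N_k=6\min(k^2,n)$ actors. The total is at most $6n^2\le3\log_2^2(1/\varepsilon)$, and by monotonicity we may take $d$ equal to it.

Actor $j$ in block $k$ is assigned a unit vector $v_j\in\operatorname{span}(f_{k-1},f_k)$, chosen below. Any such vector satisfies $|v_j|\le\sqrt{2/m_k}$. Given $\Lambda$, the attributes are independent, with these laws:

- On $A_k$, $S_j\in\{\pm1\}$ has mean $\sqrt{m_k/2}\,v_j$.
- On $A_n\setminus A_k$, $S_j=0$.
- On $\mathcal E$, $S_j$ equals $1$ and $-1$ with probability $m_k$ each, and equals 0 otherwise.

With $T=(\Lambda,S)$, the event $\mathcal E$ is neutral.

**The test functions.** Take $\psi_d=f_n$ in Lemma 2, and write $\bar\psi_j=\mathbb E[\psi_j\mid\Lambda]$. Negating $\xi$ and all attributes preserves the law of $T$. By induction, $\psi_j$ is odd under this map and depends only on $\Lambda,S_{j+1},\dots,S_d$. Hence $\Pi_j\psi_j=\mathbb E[\psi_jS_j]S_j/(2m_k)$, and conditional independence gives
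$$\psi_{j-1}=\psi_j-\frac{\langle\bar\psi_j,v_j\rangle}{\sqrt{8m_k}}S_j,\qquad \bar\psi_{j-1}=\bar\psi_j-\tfrac14\langle\bar\psi_j,v_j\rangle v_j. \tag{7}$$

We choose the $v_j$ backwards, so that block $k$ turns $\bar\psi$ from direction $f_k$ to direction $f_{k-1}$ in equal steps $\beta_k=\pi/(4N_k)$.

Let $x$ be the current unit direction. Let $y$ be the perpendicular unit vector in the plane, on the side of the intended turn. Take $v_j=x\sin\alpha-y\cos\alpha$. By (7), the tangent of the turning angle is
$$\frac{\sin\alpha\cos\alpha}{4-\sin^2\alpha}.$$
This equals $1/7>\tan(\pi/24)$ at $\alpha=\pi/4$. So some $\alpha\le\pi/4$ gives the angle $\beta_k$, and it satisfies $\sin\alpha\le4\sqrt2\tan\beta_k\le6\beta_k$.

Each step multiplies $\|\bar\psi\|_2$ by a factor in $[1-9\beta_k^2,1]$. The sum $\sum_kN_k\beta_k^2=\frac{\pi^2}{16}\sum_kN_k^{-1}$ is bounded independently of $n$. Therefore $\bar\psi_0=\kappa f_0$, where $\kappa$ is at least a positive absolute constant.

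By (7), the steps of block $k$ change $\psi$ by a total of at most $6N_k\beta_k/\sqrt{8m_k}\le2/\sqrt{m_k}$ in sup norm. So $\|\psi_{j-1}\|_\infty\le8/\sqrt{m_k}$ for $j$ in block $k$, and
$$\sum_{j<d}\|\psi_j\|_\infty\le\frac{48}{\sqrt m}\sum_{k\ge1}k^22^{-k/2}=O(m^{-1/2}).$$

**Conclusion.** Lemma 2 now gives, for an absolute constant $C$,
$$m(\kappa-2^{-n/2})\le2\sqrt2\,\delta+C\sqrt m\,(\sqrt\delta+m).$$
Divide by $m$. For small $\varepsilon$, this forces $\delta/m$ to exceed a positive absolute constant. Since $m>\varepsilon^{2/3}/2$, the bound follows. ∎

### C.3 The upper bound in (ii)

Let $q=\mathbb P(Y=1\mid S)$ and $\bar q=\mathbb Eq$. A constant $Y$ needs no repair, so by symmetry assume $0<\bar q\le\frac12$. By (1), $\operatorname{Var}q\le\varepsilon$.

Actor 1 draws $U_0$ uniformly from $[0,\bar q]$ if $Y=1$, and from $(\bar q,1]$ otherwise. Actor $j$ computes $U_j=\Phi_j(U_{j-1}\mid S_j)$, where $\Phi_j$ is the conditional distribution function of $U_{j-1}$. Inductively these functions are continuous, so $U_j$ is uniform and independent of $S_j$. Actors before the last release $U_j$. The last outputs $\hat Y=1$ exactly when $U_d\le\bar q$.

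Given $S$, the map from $U_0$ to $U_d$ is nondecreasing, so the events $\{Y=1\}$ and $\{\hat Y=1\}$ are nested. The error therefore equals $\mathbb E|\hat q-q|$, where $\hat q=\mathbb P(\hat Y=1\mid S)$.

By Lemma 1 with $T=S$ and the $\chi^2$ bound on mutual information,
$$I(\hat Y;S)\le I(Y;S)\le\frac{\operatorname{Var}q}{\bar q(1-\bar q)}\le\frac{2\varepsilon}{\bar q}.$$
Since $\bar q\,\mathrm{KL}(\mathbb P_{S\mid\hat Y=1}\|\mathbb P_S)\le I(\hat Y;S)$, Pinsker's inequality gives
$$\mathbb E|\hat q-\bar q|=2\bar q\,\mathrm{TV}(\mathbb P_{S\mid\hat Y=1},\mathbb P_S)\le\sqrt{2\bar q\,I(\hat Y;S)}\le2\sqrt\varepsilon .$$
Adding $\mathbb E|q-\bar q|\le\sqrt\varepsilon$ completes the proof. ∎

### C.4 The lower bound in (ii)

**The population.** It suffices to use $n=\lfloor\varepsilon^{-1/2}\rfloor$ actors. Partition the population into a *core* of probability $m=1/(4n^2)$, *cells* $1,\dots,n$ of probability $p=1/(4n)$ each, and an *outside* of probability at least $\frac12$.

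Let $S_j$ indicate the union of the core and cell $j$. This union has probability $\beta=p+m\le1/(2n)$. Let $Y=1$ on the core, and let $Y$ be a fair coin elsewhere. The in-house cost is at most $m/2\le\varepsilon$.

Fix a protocol with error $\delta$. Let $\mu_j$, $\nu_j$ and $\lambda_j$ be the laws of $Z_j$ on the core, on the outside, and overall. The law on any cell $i>j$ is also $\nu_j$.

**The core resembles the outside.** By parity, $K_j(\cdot\mid\cdot,1)$ and $K_j(\cdot\mid\cdot,0)$ map the respective laws
$$\frac{m\mu_{j-1}+p\nu_{j-1}}{\beta},\qquad\frac{\lambda_{j-1}-m\mu_{j-1}-p\nu_{j-1}}{1-\beta}$$
to the same law $\lambda_j$. They also map $\mu_{j-1}$ to $\mu_j$ and $\nu_{j-1}$ to $\nu_j$, respectively.

The second law shows inductively that $\lambda_j\le(1+\alpha_j)\nu_j$, where $\alpha_0=m$ and $\alpha_j=(\alpha_{j-1}+m)/(1-\beta)$. Since $(1-\beta)^{-n}\le2$, we have $\alpha_j\le2(n+1)m\le1/n$.

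If $\mu_{j-1}\le M\nu_{j-1}$ with $M\ge1$, then the first law is at least $\mu_{j-1}/M$. Hence $\mu_j\le M\lambda_j\le M(1+1/n)\nu_j$. Starting from $\mu_0\le2\nu_0$, we obtain
$$\mu_j\le6\nu_j\qquad(0\le j\le n). \tag{8}$$

**The core's surplus persists.** Let $u_j(z)$ be the expected final decision from $Z_j=z$ when all later attributes are 0. Define
$$\Delta_j(z)=\int u_j\,dK_j(\cdot\mid z,1)-u_{j-1}(z),\qquad w_j=\int|\Delta_j|\,d\nu_{j-1}.$$
The pair $(Y,Z_{j-1})$ has the same law on cell $j$ as on the outside. So $w_j\le2\delta_j+2\delta_0$, where $\delta_j$ and $\delta_0$ are the conditional error rates on those two sets. Since $p\sum_{j\ge1}\delta_j\le\delta$ and $\delta_0\le2\delta$,
$$D:=\sum_jw_j\le12n\delta .$$

The number $\bar u=\int u_j\,d\nu_j$ does not depend on $j$. Put $y_j=\int u_j\,d\mu_j-\bar u$. Then $y_0=1-2\delta_0$, and (8) gives $|y_j-y_{j-1}|\le6w_j$. Thus $y_j\ge1-76n\delta$ for all $j$.

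**Every actor pays for the surplus.** On a cell $i\le j$, the mean of $u_j(Z_j)-\bar u$ is $x_i=\int\Delta_i\,d\nu_{i-1}$. On later cells and on the outside it is zero. Parity therefore requires
$$\frac{my_j+px_j}{\beta}=\frac{p\sum_{i<j}x_i}{1-\beta}.$$
This gives $my_j\le pw_j+2\beta pD$. Summing over $j$,
$$\frac{1-76n\delta}{4n}\le m\sum_{j=1}^ny_j\le2pD\le6\delta .$$
Hence $\delta\ge1/(100n)\ge\sqrt\varepsilon/100$. ∎
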